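\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\en}[1]{\|#1\|_{\mathrm E}}

\title{\LARGE \bf
Backpropagation through smooth stable recurrent models can be parallelized to the square root of the memory length
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
For a recurrent model with memory length $\tau$, the gradient turnpike property guarantees accurate truncated gradients after roughly $\tau$ sequential steps. We show that roughly $\sqrt\tau$ parallel rounds suffice. We assume exponentially decaying state-transition Jacobians and bounded, Lipschitz derivatives on a convex compact invariant set, with all constants other than $\tau$ fixed. Then all full-context gradient contributions can be computed to accuracy $\epsilon$ in $\bigO(\sqrt\tau\log^2\tau+\log\log(1/\epsilon))$ rounds. A round consists of simultaneous model and Jacobian evaluations and a parallel scan. For nonexpansive models with bounded second and third derivatives, the exponent drops to $1/3$. If derivatives of order $q-1$ are Lipschitz and can be queried, the number of query rounds has exponent $1/q$. In high state dimension, all these exponents are optimal for randomized black-box algorithms with polynomially many queries, even for finding the sign of a scalar gradient. In the same setting without a curvature bound, order $\tau$ rounds are necessary.
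\end{abstract}

\section{Introduction}

Recurrent models are usually fitted to data by gradient methods. Backpropagation through time (BPTT) obtains the gradient from one forward and one backward sweep along the data \cite{Werbos1990}. Every step of a sweep waits for the previous one, so the length of the sweeps limits the speed of training on parallel hardware. Truncated BPTT (TBPTT) shortens them by working on windows of the data \cite{Williams1990}.

How short the windows may be depends on the memory of the model. Truncation of the past is analyzed in \cite{Miller2019,Schiller2026a} and truncation of the backward sweep in \cite{Aicher2019}. Schiller and M\"uller \cite{Schiller2026} treat both together and prove a two-sided \emph{gradient turnpike} property: if the state-transition Jacobians decay at rate $\rho$, so does the gradient error as one moves inward from either end of the window. With the memory length $\tau=1/(1-\rho)$, accuracy $\epsilon$ is thus guaranteed by a context of order $\tau\log(\tau/\epsilon)$. This guarantee is weakest for models with long memory, where acceleration matters most. It raises the question of whether a context of length $\tau$ must cost $\tau$ sequential steps.

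For affine recursions it need not, since a parallel scan solves them in logarithmic time \cite{Blelloch1990}. For nonlinear recursions, one can tabulate the flow on a grid of initial states \cite{Nievergelt1964}, at a cost exponential in the state dimension. Alternatively, one can apply a Newton-type method to the whole trajectory \cite{Bellen1989,Chartier1993}, an approach now used for neural models \cite{Danieli2023,Lim2024,Hess2026,Modern2026}. On a sequence of length $T$, Newton's method terminates within $T$ iterations \cite{Gonzalez2024}. Its dependence on stability is analyzed in \cite{Gonzalez2025}, which proves local quadratic convergence and a global linear rate whose prefactor may be exponential in $T$. Limits to parallelization are known for exact evaluation of rational recursions \cite{Kung1976} and for general nonlinear networks \cite{Merrill2026}, without stability assumptions. For the model class of \cite{Schiller2026} in arbitrary dimension, we are aware of neither a worst-case round bound that is sublinear in $\tau$ at polynomial cost, nor a lower bound.

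Our starting point is a step in the proof of the turnpike property, where the artificial initial state of a window is joined to the true one by a line segment. We compute along this segment, as in numerical continuation \cite{Allgower1990}. Trajectories that start a distance $\delta$ apart stay within a distance of order $\delta$, so Newton's method converts one into the other on blocks of about $1/\delta$ steps. A window of $M$ steps then gives a grid of $1/\delta$ by $M\delta$ local problems. This grid can be traversed diagonally in $1/\delta+M\delta$ phases, which is $2\sqrt M$ for the best $\delta$. Diagonal schedules are classical \cite{Lamport1974} and have been used for Picard iterations \cite{Zhou2025}. Here they are applied to continuation in the initial state, which lets us double the context repeatedly.

In this way, we determine the dependence of the number of rounds on $\tau$ up to logarithmic factors. Under the assumptions of \cite{Schiller2026} on an invariant state domain, $\sqrt\tau$ rounds suffice (Theorem~\ref{thm:sqrt}). For nonexpansive models with bounded second and third derivatives, $\tau^{1/3}$ rounds suffice, still using only Jacobians and scans (Theorem~\ref{thm:cube}). With Lipschitz derivatives of order $q-1$ and access to them, $\tau^{1/q}$ query rounds suffice (Theorem~\ref{thm:high}). Theorem~\ref{thm:lower} gives matching lower bounds for black-box algorithms with polynomially many queries in high dimension. These lower bounds apply to training itself, whether or not it uses gradients. The savings concern sequential time: our algorithms perform more work in total than TBPTT.

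\section{Problem setting}

We first describe the learning problem and then the measure of computational cost.

\subsubsection*{Notation}
A time interval $[r,s]$ consists of integers and has $s-r$ steps. We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on matrices and multilinear maps. The symbol $D$ denotes differentiation in the state, and $\log$ is the binary logarithm. From here on, constants in $\bigO(\cdot)$ depend only on the order $q$ and on the constants $C$ and $\Lambda$ introduced below.

\subsection{Full-context learning problem}

Consider the model
\begin{equation*}
x^+=f(x,u;\theta),\qquad y=h(x,u;\theta)
\end{equation*}
with state $x\in\R^n$ and parameter $\theta$. Inputs $u_t$ and target outputs are given for $t\in\mathcal T:=[0,T-1]$. Write $f_t(x):=f(x,u_t;\theta)$, and let $l_t(x)$ be the loss at time $t$, which also depends on $\theta$. The training loss is
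\begin{equation*}
L(\theta):=\frac1T\sum_{t\in\mathcal T}l_t(x_t),\qquad x_0=0,\quad x_{t+1}=f_t(x_t).
\end{equation*}
Its gradient is the average of the contributions $g_t$ given by
\begin{align}
p_t&=\nabla_xl_t(x_t)+Df_t(x_t)^\top p_{t+1},\qquad p_T=0,\label{eq:p}\\
g_t&=\nabla_\theta l_t(x_t)+D_\theta f_t(x_t)^\top p_{t+1}.\label{eq:g}
\end{align}
An algorithm \emph{computes the gradient to accuracy $\epsilon$} if it returns vectors $\tilde g_t$ with $\|\tilde g_t-g_t\|\le\epsilon$ for all $t\in\mathcal T$.

TBPTT runs the same recursions on a context $\mathcal C=[r,s]\subseteq\mathcal T$, starting from $\hat x_r=0$ and $\hat p_{s+1}=0$. We denote the resulting contributions by $\hat g_t$.

\subsection{Parallel rounds}

A \emph{query of order $j$} returns the values of $f_t$ and $l_t$ and their derivatives up to order $j$, at a chosen time, state, and parameter. A \emph{round} is a batch of queries that depend only on answers from earlier rounds. Algorithms know the constants and the set $\X$ in the assumptions below, and they use exact arithmetic. Standard BPTT takes order $T$ rounds, and TBPTT takes order $|\mathcal C|$ rounds.

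Our main algorithms need very little sequential computation between rounds. A \emph{scan round} makes at most one first-order query per time index. It then solves affine recursions of total length at most $T$ and performs a bounded number of matrix--vector operations and projections onto $\X$ per time index. By a parallel scan \cite{Blelloch1990}, the recursions require $\bigO(n^3T)$ operations and parallel time $\bigO(\log(2T)\log(2n))$. When queries and projections are cheap, the number of scan rounds therefore bounds the parallel running time up to logarithmic factors.

\section{Theoretical analysis}

The inputs and the parameter are fixed until Section~\ref{sec:lower}. We derive the upper bounds first, then the lower bound, and finally their consequences for learning.

\subsection{Preliminary definitions and main assumptions}

Let $\phi_{t,k}:=f_{t-1}\circ\dots\circ f_k$, where $\phi_{k,k}$ is the identity. The functions $f_t$ and $l_t$ are continuously differentiable in $(x,\theta)$.

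\begin{ass}[Invariant state domain]\label{ass:X}
There is a convex compact set $\X\subset\R^n$ with $0\in\X$ and $f_t(\X)\subseteq\X$ for all $t\in\mathcal T$. We fix $\bar x\ge1$ with $\|x\|\le\bar x$ on $\X$.
\end{ass}

\begin{ass}[Memory length]\label{ass:decay}
There are $C\ge1$ and $\tau\ge2$ such that, with $\rho:=1-1/\tau$,
\begin{equation*}
\|D\phi_{t,k}(x)\|\le C\rho^{t-k},\qquad 0\le k\le t\le T,\quad x\in\X.
\end{equation*}
\end{ass}

\begin{ass}[Regularity]\label{ass:reg}
There are $\Lambda,\Gamma\ge1$ such that the following holds on $\X$ for all $t\in\mathcal T$. The Jacobian $Df_t$ is $\Lambda$-Lipschitz. The maps $D_\theta f_t$, $\nabla_xl_t$, and $\nabla_\theta l_t$ are $\Gamma$-Lipschitz, and the first two are bounded by $\Gamma$.
\end{ass}

These are the assumptions of \cite{Schiller2026}, except that there $\X$ only has to contain the zero-initialized trajectories. Invariance holds, for instance, for tanh networks and GRUs with $\X=[-1,1]^n$. Single steps may be expansive. The turnpike property \cite[Thm.~1]{Schiller2026} states that
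\begin{equation}\label{eq:turnpike}
\|\hat g_t-g_t\|\le K_{\mathrm P}\rho^{t-r}+K_{\mathrm F}\rho^{s-t},\qquad t\in\mathcal C=[r,s],
\end{equation}
and its proof gives $K_{\mathrm P}=\bigO(\Gamma^2\bar x\tau^2)$ and $K_{\mathrm F}=\bigO(\Gamma^2\tau)$.

Let $\Pi$ be the Euclidean projection onto $\X$. An \emph{$\eta$-trajectory} on $[r,s]$ is a sequence $z_r,\dots,z_s\in\X$ with $\|z_{t+1}-f_t(z_t)\|\le\eta$ for $r\le t<s$. Joining two $\eta$-trajectories at a common endpoint gives an $\eta$-trajectory. For $\epsilon\in(0,1/4]$ and an integer $q\ge2$, put
\begin{equation*}
R_q:=(\bar x^{q-1}\tau)^{1/q}\log^2(\bar x\tau)+\log\log(\Gamma/\epsilon).
\end{equation*}

\subsection{The square-root law}

We begin with two estimates of standard type. The first describes how local errors propagate.

\begin{lem}\label{lem:defect}
Let Assumptions~\ref{ass:X} and~\ref{ass:decay} hold, and let $\xi\in\X$. Every $\eta$-trajectory $z$ on $[r,s]$ satisfies
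\begin{equation*}
\|z_t-\phi_{t,r}(\xi)\|\le C\rho^{t-r}\|z_r-\xi\|+C\eta\min\{t-r,\tau\}.
\end{equation*}
Conversely, a sequence in $\X$ that stays within $\eta/(2C)$ of $\phi_{t,r}(\xi)$ is an $\eta$-trajectory.
\end{lem}

\begin{proof}
By convexity, $\phi_{t,k}$ is $C\rho^{t-k}$-Lipschitz on $\X$. The first claim follows from this and the identity
\begin{equation*}
z_t-\phi_{t,r}(z_r)=\sum_{k=r}^{t-1}\bigl[\phi_{t,k+1}(z_{k+1})-\phi_{t,k+1}(f_k(z_k))\bigr].
\end{equation*}
For the converse, each $f_t$ is $C$-Lipschitz on $\X$, so that $\|z_{t+1}-f_t(z_t)\|\le(1+C)\eta/(2C)\le\eta$.
\end{proof}

Given a sequence $z$ in $\X$ on $[r,s]$ and an initial state $\xi\in\X$, a \emph{Newton step} returns $z_t^+:=\Pi(y_t)$, where
\begin{equation*}
y_r=\xi,\qquad y_{t+1}=f_t(z_t)+Df_t(z_t)(y_t-z_t).
\end{equation*}
This takes one scan round. The second estimate is a maximum-norm version of local quadratic convergence; compare \cite[Thm.~5]{Gonzalez2025}.

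\begin{lem}\label{lem:newton}
Let Assumptions~\ref{ass:X}--\ref{ass:reg} hold, and put $x_t^*:=\phi_{t,r}(\xi)$. Suppose that $\max_t\|z_t-x_t^*\|\le e$ and $C\Lambda\mu e\le1/2$ for some $\mu\ge\min\{s-r,\tau\}$. After $j$ Newton steps, the maximal error is at most $2^{1-2^j}e$.
\end{lem}

\begin{proof}
The error $d_t:=y_t-x_t^*$ satisfies $d_r=0$ and $d_{t+1}=Df_t(x_t^*)d_t+w_t$, where
\begin{align*}
w_t={}&\bigl(Df_t(z_t)-Df_t(x_t^*)\bigr)d_t\\
&+f_t(z_t)+Df_t(z_t)(x_t^*-z_t)-f_t(x_t^*).
\end{align*}
With $\bar d:=\max_t\|d_t\|$, we have $\|w_t\|\le\Lambda e\bar d+\Lambda e^2/2$. Products of the Jacobians $Df_t(x_t^*)$ obey Assumption~\ref{ass:decay}. Hence
\begin{equation*}
\bar d\le C\mu(\Lambda e\bar d+\Lambda e^2/2)\le\bar d/2+C\Lambda\mu e^2/2,
\end{equation*}
that is, $\bar d\le C\Lambda\mu e^2$. Projection does not increase the error, because $x_t^*\in\X$. By induction, the error after $j$ steps is at most $e(C\Lambda\mu e)^{2^j-1}$.
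\end{proof}

Newton's method can thus move a trajectory by a small amount over a long time. The next definition records this trade-off in a form that we can reuse.

\begin{defn}[Local solver]\label{def:solver}
A \emph{local solver of order $q$} is a procedure with the following property for some $K=\bigO(1)$. Let $\delta,\eta>0$ and an integer $m\ge1$ satisfy
\begin{equation}\label{eq:solver}
Km\delta^{q-1}\le1,\qquad \eta\le\delta/(\tau+m).
\end{equation}
Given an $\eta$-trajectory $z$ on $[r,s]$ with $s-r\le m$, and $\xi\in\X$ with $\|\xi-z_r\|\le\delta$, the procedure returns an $\eta$-trajectory on $[r,s]$ that starts at $\xi$. It uses $\bigO(\log(\delta/\eta))$ rounds, each with at most one query per time index in $[r,s-1]$.
\end{defn}

In this situation, Lemma~\ref{lem:defect} gives
\begin{equation}\label{eq:initial}
\max_t\|z_t-\phi_{t,r}(\xi)\|\le C\delta+C\tau\eta\le2C\delta .
\end{equation}
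The following result turns small moves into an arbitrary change of the initial state.

\begin{prop}[Pipelined continuation]\label{prop:cont}
Let Assumptions~\ref{ass:X} and~\ref{ass:decay} hold, and let a local solver of order $q$ be given. For an integer $M\ge1$, let
\begin{equation*}
\delta_M:=(\bar x/M)^{1/q},\qquad 0<\eta\le\frac{\delta_M}{4C(\tau+M)}.
\end{equation*}
Consider an $\eta$-trajectory of at most $M$ steps that starts at $0$, and let $\xi\in\X$. An $\eta$-trajectory on the same interval that starts at $\xi$ can be computed in
\begin{equation*}
\bigO\bigl((\bar x^{q-1}M)^{1/q}\log(\bar x/\eta)\bigr)
\end{equation*}
rounds, each with at most one query per step of the interval.
\end{prop}

\begin{proof}
Write $\delta:=\delta_M\le\bar x$ and $\nu:=(\bar x^{q-1}M)^{1/q}\ge1$. The choice of $\delta$ ensures that $\bar x/\delta=M\delta^{q-1}=\nu$. If $K\delta^{q-1}>1$, then $M\le K\nu$ and sequential simulation suffices. Otherwise, put
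\begin{equation*}
m:=\min\{M,\lfloor1/(K\delta^{q-1})\rfloor\},\qquad k:=\lceil2C\nu\rceil.
\end{equation*}
Then \eqref{eq:solver} holds. Split the interval into $J\le1+2K\nu$ consecutive blocks of at most $m$ steps, with shared endpoints.

For $i\in[0,k]$, we construct an $\eta$-trajectory $z^i$ that starts at $(i/k)\xi\in\X$, where $z^0$ is the given one. Task $(i,j)$ computes $z^i$ on block $j$ by applying the local solver to $z^{i-1}$ on that block. The new initial state is $(i/k)\xi$ if $j=1$, and the final state of task $(i,j-1)$ otherwise.

To see that the solver applies, let $t$ be the first time in block $j$. By induction on $i+j$, both $z^i$ and $z^{i-1}$ are $\eta$-trajectories up to time $t$. Compare both with the exact trajectory from $(i/k)\xi$. Lemma~\ref{lem:defect} yields
\begin{equation*}
\|z_t^i-z_t^{i-1}\|\le C\bar x/k+2C\tau\eta\le\delta/2+\delta/2=\delta .
\end{equation*}

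Task $(i,j)$ needs only the results of tasks $(i-1,j)$ and $(i,j-1)$. All tasks with the same value of $i+j$ can therefore run simultaneously, and they occupy different blocks. There are $k+J-1=\bigO(\nu)$ such phases, each of $\bigO(\log(\bar x/\eta))$ rounds. The result is $z^k$.
\end{proof}

We now use continuation to double the context until the past-boundary error lies within the region where Newton's method converges on the whole sequence.

\begin{prop}[Context doubling]\label{prop:double}
Let Assumptions~\ref{ass:X}--\ref{ass:reg} hold, and let a local solver of order $q$ be given. Then the gradient can be computed to accuracy $\epsilon$ in $\bigO(R_q)$ rounds of at most $T$ queries each. If the solver uses only scan rounds, so does the whole algorithm.
\end{prop}

\begin{proof}
Let $N$ be the smallest power of two with $C\bar x\rho^N\le1/(4C\Lambda\tau)$, and put
\begin{equation*}
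\eta:=\min\Bigl\{\frac{\delta_N}{4C(\tau+N)},\ \frac1{4C^2\Lambda\tau^2}\Bigr\}.
\end{equation*}
Then $N=\bigO(\tau\log(\bar x\tau))$ and $\log(\bar x/\eta)=\bigO(\log(\bar x\tau))$. Proposition~\ref{prop:cont} applies with this $\eta$ for all $M\le N$.

\emph{Step 1: doubling.}
For $M=1,2,4,\dots,N$, we compute an $\eta$-trajectory starting at $0$ on each window $[jM,(j+1)M]\cap[0,T]$ with $0\le jM<T$. For $M=1$, this takes one round. To pass from $M$ to $2M$, group the windows into consecutive pairs, leaving an unpaired last window unchanged. In each pair, use Proposition~\ref{prop:cont} to restart the right trajectory at the final state of the left one, and join the two. All pairs are processed simultaneously.

\emph{Step 2: past context.}
At level $N$, restart each window $j\ge1$ at the final state that Step~1 produced on window $j-1$, again simultaneously. For $t\in\mathcal T$, let $z_t$ be the resulting state in window $j=\lfloor t/N\rfloor$. If $j\ge1$, then $z_t$ lies on an $\eta$-trajectory that started at $0$ at time $(j-1)N\le t-N$. If $j=0$, it lies on an $\eta$-trajectory that started at $x_0$. In both cases, Lemma~\ref{lem:defect} gives
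\begin{equation*}
\|z_t-x_t\|\le C\bar x\rho^N+C\tau\eta\le1/(2C\Lambda\tau).
\end{equation*}
The round bounds of the levels form a geometric series. Steps 1 and 2 thus take $\bigO((\bar x^{q-1}N)^{1/q}\log(\bar x\tau))=\bigO(R_q)$ rounds.

\emph{Step 3: refinement.}
Put $\bar p:=C\Gamma\tau$ and $e:=\epsilon/(6\Gamma\Lambda\bar p^2)$. Lemma~\ref{lem:newton} applies on all of $\mathcal T$ with $\xi=0$ and $\mu=\tau$. After $\bigO(\log\log(1/e))=\bigO(R_q)$ Newton steps, we have $\max_t\|z_t-x_t\|\le e$.

\emph{Step 4: backward pass.}
Evaluate \eqref{eq:p} and \eqref{eq:g} with $z_t$ in place of $x_t$. This takes one scan round and yields $\tilde p_t$ and $\tilde g_t$. Unrolling \eqref{eq:p} shows that $\|p_t\|\le\bar p$. The difference $d_t:=\tilde p_t-p_t$ satisfies $d_T=0$ and
\begin{align*}
d_t={}&Df_t(x_t)^\top d_{t+1}+\nabla_xl_t(z_t)-\nabla_xl_t(x_t)\\
&+\bigl(Df_t(z_t)-Df_t(x_t)\bigr)^\top\tilde p_{t+1}.
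\end{align*}
Hence $\bar d:=\max_t\|d_t\|$ obeys $\bar d\le C\tau(\Gamma e+\Lambda e(\bar p+\bar d))$. Since $C\Lambda\tau e\le1/2$, this gives $\bar d\le4\Lambda\bar p^2e$. Finally,
\begin{equation*}
\|\tilde g_t-g_t\|\le\Gamma e+\Gamma\bar pe+\Gamma\bar d\le6\Gamma\Lambda\bar p^2e=\epsilon ,
\end{equation*}
as required.
\end{proof}

\begin{thm}[Square-root law]\label{thm:sqrt}
Under Assumptions~\ref{ass:X}--\ref{ass:reg}, a deterministic algorithm computes the gradient to accuracy $\epsilon\in(0,1/4]$ in
\begin{equation*}
\bigO\bigl(\sqrt{\bar x\tau}\,\log^2(\bar x\tau)+\log\log(\Gamma/\epsilon)\bigr)
\end{equation*}
scan rounds.
\end{thm}

\begin{proof}
Let $K:=4C^2\Lambda$. By \eqref{eq:solver} and \eqref{eq:initial}, Lemma~\ref{lem:newton} applies with $e=2C\delta$ and $\mu=m$. After $\bigO(\log(\delta/\eta))$ Newton steps, the error is at most $\eta/(2C)$. The iterate then starts at $\xi$ and is an $\eta$-trajectory by Lemma~\ref{lem:defect}. Newton's method is therefore a local solver of order $2$, and Proposition~\ref{prop:double} gives the claim.
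\end{proof}

Theorem~\ref{thm:sqrt} needs no initial guess. Its round count is independent of $T$, and it depends on the dimension only through the constants in the assumptions. The algorithm still uses a context longer than the memory, but it acquires a context of length $M$ in about $\sqrt M$ rounds.

\subsection{Smoother models}

A better local solver improves the exponent. We first show that Jacobians and scans already give order three in the following common situation.

\begin{ass}[Smooth nonexpansive dynamics]\label{ass:nonexp}
Each $f_t$ is three times continuously differentiable on $\R^n$, with $\|Df_t\|\le1$, $\|D^2f_t\|\le\Lambda$, and $\|D^3f_t\|\le\Lambda$ everywhere.
\end{ass}

The reason is that the curvature of a nonexpansive map is tied to the directions in which it contracts.

\begin{lem}\label{lem:curv}
Let Assumption~\ref{ass:nonexp} hold. Fix $t$ and $z$, and put $A:=Df_t(z)$, $H:=D^2f_t(z)$,
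\begin{equation*}
P:=(I-A^\top A)^{1/2},\qquad Q:=(I-AA^\top)^{1/2}.
\end{equation*}
For all $v,w\in\R^n$, we can write $H[v,w]=\alpha+Q\beta$ with
\begin{align*}
\|\alpha\|&\le3\Lambda\bigl(\|Pv\|\|w\|+\|v\|\|Pw\|\bigr),\\
\|\beta\|&\le4\Lambda\|v\|\|w\|.
\end{align*}
\end{lem}

\begin{proof}
We may assume that $\|v\|=\|w\|=1$. For a unit vector $y$, consider the matrix function
\begin{equation*}
\lambda\mapsto I-Df_t(z+\lambda y)^\top Df_t(z+\lambda y).
\end{equation*}
It is positive semidefinite, and its second derivative has norm at most $2\Lambda+2\Lambda^2\le4\Lambda^2$. Let $S_y$ be its derivative at $\lambda=0$. By Taylor's formula, a function $\psi\ge0$ on $\R$ with $|\psi''|\le c$ satisfies Glaeser's inequality $(\psi')^2\le2c\psi$ \cite{Glaeser1963}. Thus $|d^\top S_yd|\le3\Lambda\|d\|\|Pd\|$ for all $d\in\R^n$. Taking $d=v\pm w$ and polarizing gives
\begin{equation}\label{eq:glaeser}
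|v^\top S_yw|\le3\Lambda(\|Pv\|+\|Pw\|).
\end{equation}
Since $v^\top S_yw=-H[y,v]^\top Aw-H[y,w]^\top Av$ and $H$ is symmetric, we have
\begin{equation*}
2y^\top A^\top H[v,w]=v^\top S_yw-y^\top S_vw-y^\top S_wv .
\end{equation*}
Apply \eqref{eq:glaeser} to each term. By homogeneity, for all $y\in\R^n$,
\begin{equation*}
y^\top A^\top H[v,w]\le3\Lambda(\|Pv\|+\|Pw\|)\|y\|+3\Lambda\|Py\|.
\end{equation*}
The right-hand side is the support function of the compact convex set of vectors $\alpha_0+P\beta_0$ with $\|\alpha_0\|\le3\Lambda(\|Pv\|+\|Pw\|)$ and $\|\beta_0\|\le3\Lambda$. Hence $A^\top H[v,w]$ has this form. Using $I=AA^\top+Q^2$ and $AP=QA$, we obtain
\begin{equation*}
H[v,w]=A\alpha_0+Q\bigl(A\beta_0+QH[v,w]\bigr).
\end{equation*}
The bounds follow from $\|A\|,\|Q\|\le1$.
\end{proof}

\begin{thm}[Cube-root law]\label{thm:cube}
Under Assumptions~\ref{ass:X}--\ref{ass:nonexp}, a deterministic algorithm computes the gradient to accuracy $\epsilon\in(0,1/4]$ in $\bigO(R_3)$ scan rounds.
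\end{thm}

\begin{proof}
By Proposition~\ref{prop:double}, it suffices to construct a local solver of order $3$. Take $K:=(120\Lambda)^2$ in Definition~\ref{def:solver}, and let $A_t,H_t,P_t,Q_t$ be as in Lemma~\ref{lem:curv}, evaluated at $z_t$. For sequences $e$ on $[r,s]$, define the norm
\begin{equation*}
\en e:=\max\Bigl\{\max_t\|e_t\|,\ \Bigl(\sum_{t=r}^{s-1}\|P_te_t\|^2\Bigr)^{1/2}\Bigr\}.
\end{equation*}
We claim that $e_{t+1}=A_te_t+\alpha_t+Q_t\beta_t$ implies
\begin{equation}\label{eq:energy}
\en e\le\|e_r\|+\sum_t\|\alpha_t\|+2\Bigl(\sum_t\|\beta_t\|^2\Bigr)^{1/2}.
\end{equation}
The block matrix $\bigl[\begin{smallmatrix}A_t&Q_t\\P_t&-A_t^\top\end{smallmatrix}\bigr]$ is orthogonal, because $A_tP_t=Q_tA_t$; it is the Halmos dilation of $A_t$ \cite{Halmos1950}. For $\alpha=0$, we therefore have
\begin{equation*}
\|e_{t+1}\|^2+\|P_te_t-A_t^\top\beta_t\|^2=\|e_t\|^2+\|\beta_t\|^2 .
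\end{equation*}
Summation and the triangle inequality give \eqref{eq:energy} in this case. The general case follows by superposition, since each $\alpha_t$ acts as an initial state at time $t+1$.

Let $F_t(v):=f_t(z_t+v)-z_{t+1}-A_tv$, and define a map $e\mapsto e^+$ by
\begin{equation}\label{eq:chord}
e_r^+=\xi-z_r,\qquad e_{t+1}^+=A_te_t^++F_t(e_t).
\end{equation}
One application takes one scan round. At a fixed point, $z_t+e_t=\phi_{t,r}(\xi)$.

Suppose that $\en e,\en{e'}\le4\delta$, and put $v:=(e+e')/2$ and $w:=e-e'$. Integrating $DF_t$ from $e_t'$ to $e_t$ gives
\begin{equation*}
\|F_t(e_t)-F_t(e_t')-H_t[v_t,w_t]\|\le8\Lambda\delta^2\|w_t\|.
\end{equation*}
By Lemma~\ref{lem:curv} and the Cauchy--Schwarz inequality, we can thus write $F_t(e_t)-F_t(e_t')=\alpha_t+Q_t\beta_t$ with
\begin{align*}
\textstyle\sum_t\|\alpha_t\|&\le(24\Lambda\sqrt m\,\delta+8\Lambda m\delta^2)\en w,\\
\textstyle(\sum_t\|\beta_t\|^2)^{1/2}&\le16\Lambda\sqrt m\,\delta\,\en w .
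\end{align*}
By \eqref{eq:solver}, $\Lambda\sqrt m\,\delta\le1/120$. According to \eqref{eq:energy}, the Lipschitz constant of the map \eqref{eq:chord} on the ball of radius $4\delta$ is at most $56\Lambda\sqrt m\,\delta+8\Lambda m\delta^2<1/2$. Moreover, $\|F_t(0)\|\le\eta$, so the image of $0$ has norm at most $\delta+m\eta\le2\delta$. The map is therefore a contraction of this ball into itself.

Starting from $e=0$, the error is at most $\eta/(2C)$ after $\bigO(\log(\delta/\eta))$ iterations. By Lemma~\ref{lem:defect}, the sequence $\Pi(z_t+e_t)$ is then the required $\eta$-trajectory.
\end{proof}

Higher-order queries reduce the number of rounds further, without Assumption~\ref{ass:nonexp}.

\begin{thm}[Higher-order queries]\label{thm:high}
Let Assumptions~\ref{ass:X}--\ref{ass:reg} hold, let $q\ge2$, and let $D^{q-1}f_t$ be $\Lambda$-Lipschitz on $\X$ for all $t$. Then the gradient can be computed to accuracy $\epsilon\in(0,1/4]$ in $\bigO(R_q)$ rounds, each with at most $T$ queries of order $q-1$.
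\end{thm}

\begin{proof}
We construct a local solver of order $q$ with $K:=\Lambda(4C)^q$. Let $x_t^*:=\phi_{t,r}(\xi)$, and let $z$ be a sequence in $\X$ within distance $e\le2C\delta$ of $x^*$. One round provides the Taylor polynomials $\tilde f_t$ of degree $q-1$ of $f_t$ at $z_t$. Put $y_r:=\xi$ and $y_{t+1}:=\Pi(\tilde f_t(y_t))$. Since $f_t(y_t)\in\X$,
\begin{equation*}
\|y_{t+1}-f_t(y_t)\|\le\Lambda\|y_t-z_t\|^q .
\end{equation*}
If $\|y_k-x_k^*\|\le e/2$ for all $k\le t$, then Lemma~\ref{lem:defect} and \eqref{eq:solver} give
\begin{equation*}
\|y_{t+1}-x_{t+1}^*\|\le Cm\Lambda(2e)^q\le\tfrac12Km\delta^{q-1}e\le e/2 .
\end{equation*}
By induction on $t$, each round halves the error bound. Starting from \eqref{eq:initial}, we reach $\eta/(2C)$ in $\bigO(\log(\delta/\eta))$ rounds. Lemma~\ref{lem:defect} and Proposition~\ref{prop:double} finish the proof.
\end{proof}

The recursion for $y$ in this proof is not affine. Unlike Theorems~\ref{thm:sqrt} and~\ref{thm:cube}, Theorem~\ref{thm:high} therefore bounds only the rounds of model evaluations, and not the time spent between them.

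\subsection{A matching lower bound}\label{sec:lower}

We hide a chain of random directions so that each round reveals only one more of them. This technique comes from lower bounds in optimization \cite{Nemirovski1994,Woodworth2016,Carmon2020}. Here the chain must be realized by smooth nonexpansive maps, which cannot amplify a signal once it has weakened. The following planar map rotates large states and ignores small ones, while losing very little amplitude.

\begin{lem}\label{lem:twist}
For $\gamma\in(0,1]$ and $\omega\in(0,1/24]$, there is a smooth map $\Psi$ of the plane $\mathbb C\cong\R^2$ such that:
\begin{enumerate}
\item $\Psi(z)=z$ for $|z|\le\gamma$;
\item $\Psi(z)=(|z|-d)e^{\mathrm i\omega}z/|z|$ for $|z|\ge4\gamma$, where $d\in[0,72\omega\gamma]$ is a constant;
\item $\|D\Psi\|\le1$ and $\|D^j\Psi\|\le c_j\omega\gamma^{1-j}$ for $j\ge2$, where $c_j$ depends only on $j$.
\end{enumerate}
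\end{lem}

\begin{proof}
Fix smooth functions $\psi$ and $\chi$ on $[0,\infty)$ as follows. Let $\psi(0)=0$ and $0\le\psi'\le1$, with $\psi'=1$ on $[3/2,3]$ and $\psi'=0$ outside $[1,4]$. Let $\chi=0$ on $[0,2]$, $\chi=1$ on $[3,\infty)$, and $0\le\chi'\le2$. With $\lambda:=|z|/\gamma$, define $\Psi(0):=0$ and
\begin{equation*}
\Psi(z):=\bigl(1-24\omega\psi(\lambda)/\lambda\bigr)e^{\mathrm i\omega\chi(\lambda)}z .
\end{equation*}
Properties 1 and 2 follow directly, since $\psi\le3$.

In orthonormal polar frames, the Jacobian is
\begin{equation*}
\begin{bmatrix}
1-24\omega\psi'(\lambda)&0\\
(\lambda-24\omega\psi(\lambda))\,\omega\chi'(\lambda)&1-24\omega\psi(\lambda)/\lambda
\end{bmatrix}.
\end{equation*}
The diagonal entries lie in $[0,1]$. The off-diagonal entry vanishes unless $2\le\lambda\le3$, where it lies in $[0,6\omega]$. On that range, $\psi'=1$ and $\psi(\lambda)/\lambda\ge1/4$, so both diagonal entries are at most $1-6\omega$. Hence $\|D\Psi\|\le1$.

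Finally, $\Psi(z)=z+\gamma\omega V(z/\gamma)$ with
\begin{equation*}
V(w):=\frac{e^{\mathrm i\omega\chi(|w|)}-1}{\omega}\,w-24\psi(|w|)e^{\mathrm i\omega\chi(|w|)}\frac w{|w|}.
\end{equation*}
This function vanishes for $|w|\le1$ and extends smoothly in $(\omega,w)$ to $\omega=0$. For $|w|\ge4$, it is a linear map plus a bounded multiple of $w/|w|$. Its derivatives of each order $j\ge2$ are thus bounded uniformly in $\omega$, which proves property 3.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Let $q\ge1$, $\tau\ge400$, $T\ge\tau$, and $W\ge1$. There is a random learning problem with state dimension $n=\bigO(\tau^{2/q}\log(\tau W))$, a scalar parameter $\theta\in\Theta:=[-1/4,1/4]$, and squared output error, with the following properties.
\begin{enumerate}
\item The maps $f_t$ are smooth on $\R^n$, with $\|Df_t\|\le1-1/\tau$ and $\|D^jf_t\|\le\Lambda$ for $2\le j\le q$. Assumptions~\ref{ass:X}--\ref{ass:reg} hold for all $\theta\in\Theta$, with $C=\bar x=1$ and with $\Lambda,\Gamma$ depending only on $q$. For $q=1$, the Lipschitz bound on $Df_t$ is omitted.
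\item The loss $L$ is a convex quadratic on $\Theta$, and $\sigma L'\ge1/16$ on $\Theta$ for a random sign $\sigma$.
\item Consider any randomized algorithm that accesses the model through at most $W$ queries in total, of any order and at any points. If it uses at most $(\tau/400)^{1/q}$ rounds, it outputs $\sigma$ with probability at most $3/5$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Construction.} Put
\begin{gather*}
k:=\lfloor(\tau/400)^{1/q}\rfloor,\qquad m:=38k^{q-1},\qquad E:=2\lfloor\tau/4\rfloor,\\
\gamma:=\frac1{1000k},\qquad\omega:=\frac\pi{2m}\le\frac1{24},\\
n:=k+\lceil32\gamma^{-2}\ln(20W(k+1))\rceil .
\end{gather*}
Then $km+1\le E/2$. Draw an orthonormal family $v_0,\dots,v_k\in\R^n$ and a sign $\sigma$, uniformly and independently. For $j\in[1,k]$, identify the span of $v_{j-1}$ and $v_j$ with $\mathbb C$, with $v_{j-1}$ corresponding to $1$ and $v_j$ to $\mathrm i$. Let $\Psi_j$ act as $\Psi$ on this plane and as the identity on its orthogonal complement. With the input $u_t:=t\bmod E$, define
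\begin{equation*}
f_t(x):=\begin{cases}
(3/4+\theta)v_0,&u_t=0,\\
\rho\Psi_j(x),&(j-1)m<u_t\le jm,\\
\rho x,&u_t>km .
\end{cases}
\end{equation*}
Fix a smooth function $\zeta$ with $\zeta(a)=0$ for $a\le1/16$ and $\zeta(a)=a/2$ for $a\ge1/8$. The output is $\sigma\zeta(v_k^\top x)$ if $u_t\ge E/2$ and zero otherwise. All targets equal $-1$.

Let $\X$ be the closed unit ball. It is invariant, since $\Psi_j$ is nonexpansive and fixes $0$. Property 1 follows from Lemma~\ref{lem:twist}, because $\omega\gamma^{1-q}\le1000^{q-1}$.

We may assume that all queries satisfy $\|x\|\le2$, by a device similar to that in \cite{Carmon2020}. Choose a smooth function $\kappa$ with $\kappa(0)=0$ and $0\le\kappa'\le1$, where $\kappa'=1$ on $[0,1]$ and $\kappa'=0$ on $[2,\infty)$. The map $x\mapsto\kappa(\|x\|)x/\|x\|$ is nonexpansive, equals the identity on $\X$, and takes values in the ball of radius $2$. Its derivatives of each order are bounded independently of $n$. Precomposing the dynamics and the output with it preserves $L$ and property 1. Every query to the resulting model can be answered from one query to the original model in that ball.

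\emph{The loss.} Each period of $E$ steps begins by setting the state to $(3/4+\theta)v_0$, whose norm lies in $[1/2,1]$. As long as the norm is at least $4\gamma$, the $m$ steps that use $\Psi_j$ turn the state from direction $v_{j-1}$ to direction $v_j$. The amounts $d$ subtracted in one period sum to at most $72km\omega\gamma=36\pi/1000<1/8$. Also, $\rho^E\ge1-E/\tau\ge1/2$. By induction, the norm therefore stays above $1/8\ge4\gamma$. For $u_t\ge E/2$, it follows that $x_t=a_tv_k$ with
\begin{equation*}
a_t=\rho^{u_t-1}(3/4+\theta)-d_t\in(1/8,1],
\end{equation*}
where $d_t$ does not depend on $\theta$. The loss at such a time is $(1+\sigma a_t/2)^2$. Its derivative in $\theta$, multiplied by $\sigma$, equals $(1+\sigma a_t/2)\rho^{u_t-1}\ge1/4$. At least $\lfloor T/E\rfloor E/2\ge T/4$ times are of this kind, and the other losses are constant. This proves property 2.

\emph{Hiding the sign.} For $\ell\in[0,k]$, let $\mathcal M_\ell$ be the model with zero output in which $\Psi_j$ is replaced by the identity for all $j>\ell$. It depends only on $v_0,\dots,v_\ell$. It agrees with the true model, for all $t$ and $\theta$, in a neighborhood of any state $x$ with
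\begin{equation}\label{eq:blind}
|v_j^\top x|<\gamma/2\qquad\text{for all }j\in[\ell,k].
\end{equation}

Fix the random seed of the algorithm. It uses at most $k$ rounds, which we number from zero. Consider the auxiliary run in which round $\ell$ is answered by $\mathcal M_\ell$. The output of this run is independent of $\sigma$. Its queries in round $\ell$ are functions of $v_0,\dots,v_{\ell-1}$. Given these vectors, each $v_j$ with $j\ge\ell$ is uniform on the unit sphere of a subspace of dimension at least $n-k$.

A fixed coordinate of a uniform unit vector in dimension $n'$ exceeds $a\in(0,1)$ with probability at most $e^{-n'a^2/2}$ \cite[Lem.~2.2]{Ball1997}. Since $\|x\|\le2$, the probability that some query of the auxiliary run violates \eqref{eq:blind} for its round is at most
\begin{equation*}
2W(k+1)e^{-(n-k)\gamma^2/32}\le1/10 .
\end{equation*}
If no query does, the true run and the auxiliary run coincide, by induction on the rounds. The success probability is therefore at most $1/2+1/10$. Averaging over the seed proves property 3.
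\end{proof}

The problems in Theorem~\ref{thm:lower} satisfy the hypotheses of Theorem~\ref{thm:sqrt} for $q=2$, of Theorem~\ref{thm:cube} for $q=3$, and of Theorem~\ref{thm:high} for every $q\ge2$. None of the exponents of $\tau$ can thus be improved by a black-box algorithm whose number of queries is polynomial in $n$ and $T$. The case $q=1$ shows the role of smoothness: contraction alone permits no reduction below order $\tau$ rounds.

\subsection{Implications for learning}

The algorithms can be run on a single window, so the number of processors need not grow with $T$. As in \cite{Schiller2026}, let $\mathcal U=[a,b]\subseteq\mathcal C=[r,s]$ be an update interval with context extensions $T_{\mathrm P}:=a-r$ and $T_{\mathrm F}:=s-b$. Let $G_{\mathcal U}$ be the average of $g_t$ over $\mathcal U$.

\begin{cor}[Update gradients]\label{cor:window}
Under Assumptions~\ref{ass:X}--\ref{ass:reg}, $\bigO(R_2)$ scan rounds with at most $|\mathcal C|$ queries each produce a vector $\widetilde G$ with
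\begin{equation*}
\|\widetilde G-G_{\mathcal U}\|\le\epsilon+K_{\mathrm P}\rho^{T_{\mathrm P}}+K_{\mathrm F}\rho^{T_{\mathrm F}} .
\end{equation*}
If Assumption~\ref{ass:nonexp} also holds, $\bigO(R_3)$ scan rounds suffice.
\end{cor}

\begin{proof}
The vectors $\hat g_t$ are the full-context contributions of the problem restricted to $\mathcal C$, which satisfies the same assumptions. Compute them by Theorem~\ref{thm:sqrt} or~\ref{thm:cube}, average over $\mathcal U$, and apply \eqref{eq:turnpike}.
\end{proof}

The round bound does not depend on $T_{\mathrm P}$ or $T_{\mathrm F}$, so the truncation error can be made arbitrarily small within the same bound. The error estimate also serves as $\epsilon_G$ in the alignment and stationarity guarantees of \cite[Prop.~1]{Schiller2026}.

Acceleration remains possible for models that do not forget at all, for which \eqref{eq:turnpike} gives no useful bound.

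\begin{cor}[Marginally stable models]\label{cor:marginal}
Let $T\ge2$, and replace Assumption~\ref{ass:decay} by $\|D\phi_{t,k}\|\le C$ on $\X$. Then Theorems~\ref{thm:sqrt}--\ref{thm:high} hold with $\tau=T$.
\end{cor}

\begin{proof}
Since $(1-1/T)^T\ge1/4$, Assumption~\ref{ass:decay} holds with $\tau=T$ and the constant $4C$.
\end{proof}

Conversely, the lower bound cannot be avoided by accepting rough gradients or by changing the optimizer.

\begin{cor}[Limits for training]\label{cor:training}
Consider the problem and the query and round budgets of Theorem~\ref{thm:lower}. With probability at least $2/5$, a computed gradient estimate fails to be positively aligned with $L'$. Likewise, with probability at least $2/5$, a computed parameter $\hat\theta\in\Theta$ satisfies $L(\hat\theta)-\min_\Theta L\ge1/64$.
\end{cor}

\begin{proof}
A positively aligned estimate has sign $\sigma$. The minimizer of $L$ on $\Theta$ is $-\sigma/4$, and $\sigma\hat\theta\ge0$ implies a gap of at least $1/64$. A smaller gap therefore implies $\sigma=-\operatorname{sign}\hat\theta$. In both cases, success determines $\sigma$, so Theorem~\ref{thm:lower} applies.
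\end{proof}

\section{Examples}

Consider first the architecture used in \cite{Schiller2026},
\begin{equation*}
x^+=\tanh(Ax+Bu+b),
\end{equation*}
with an affine output and squared error. We take $\X=[-1,1]^n$, so that $\bar x=\sqrt n$ and $\Pi$ clips each coordinate. Theorem~\ref{thm:sqrt} applies whenever Assumption~\ref{ass:decay} holds.

Suppose now that $\|A\|\le1$, which includes orthogonal recurrent matrices. The second and third derivatives of $\tanh$ are bounded by $2$, and the norm of an entrywise product of vectors is at most the product of their norms. Hence Assumption~\ref{ass:nonexp} holds with $\Lambda=2$. By Theorem~\ref{thm:cube} and Corollary~\ref{cor:marginal}, the gradient can be computed to accuracy $\epsilon$ in
\begin{equation*}
\bigO\bigl((n\tau)^{1/3}\log^2(n\tau)+\log\log(\Gamma/\epsilon)\bigr)
\end{equation*}
scan rounds, where $\tau=\max\{2,\min\{T,1/(1-\|A\|)\}\}$. The hidden constant is absolute. The data and the output weights enter only through $\Gamma$.

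The second example shows that Newton's method alone has no such guarantee. Let $\varsigma$ be a smooth odd function with $0\le\varsigma'\le3/2$ and $\varsigma(y)=\operatorname{sign}y$ for $|y|\ge1$. Consider
\begin{equation*}
y^+=\tfrac34y-\varsigma(y),\qquad y_0=\tfrac43,
\end{equation*}
on $[-2,2]$. In the coordinate $x=y-4/3$, this smooth model satisfies Assumptions~\ref{ass:X} and~\ref{ass:decay} with $C=1$ and $\tau=4$. Its trajectory is $y_t=0$ for $t\ge1$.

Start Newton's method from the usual guess $x\equiv0$. We claim that after $j$ steps the iterate is exact up to time $j$, while all later values of $y$ have a common sign $\sigma$ and modulus at least one. This holds for $j=0$. If it holds for $j$, the next iterate is exact up to time $j+1$, where it equals zero. From there on it follows the linearization $y^+=3y/4-\sigma$. Its later values thus have sign $-\sigma$ and modulus at least one, with or without projection, which proves the claim. Newton's method therefore needs $T-1$ steps to bring the error on $\mathcal T$ below one. For the same model, the round count of Theorem~\ref{thm:sqrt} is independent of $T$.

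\section{Conclusion}

The gradient turnpike property tells us how much context suffices for an accurate gradient. We have shown that, for stable models with Lipschitz derivatives on a convex compact invariant domain, this context can be processed in a number of rounds close to the square root of its length. Bounded third derivatives and nonexpansiveness give the cube root, and higher smoothness with higher-order queries gives the exponent $1/q$. Each exponent is optimal for black-box algorithms with polynomially many queries in high dimension.

The lower bound does not cover small state dimensions or methods that exploit known weights, so it does not show that the cube root is optimal for tanh networks. Our algorithms use full Jacobians and up to $T$ queries in every round, and we have not measured their practical running time. Whether the same round counts are attainable with nearly linear total work in arbitrary dimension remains open.

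\end{document}
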